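\documentclass{article}

\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ev}{\mathcal{E}}

\title{The Exact Empirical Markov Inequality for I.I.D.\ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{BB-predictor} rests on Markov's inequality with a sample mean in place of the unknown expectation. Its error bound is sharp for exchangeable data, but not for independent data. This paper finds the exact worst case in the independent setting. For all integers $k\ge200$ and $n\ge 2k+2$, among non-negative i.i.d.\ random variables, the probability that $L_{n+1}>0$ and $L_1+\ldots+L_n\le kL_{n+1}$ is maximized by a Bernoulli distribution, uniquely up to scale. For all sufficiently large $k$ and $n\ge2k+2$ we also solve the version with strict inequality, a problem of Bellec and Fritz whose case $n=3$, $k=2$ was settled only recently. There the supremum is approached by distributions with infinitely many scales.
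\end{abstract}

\section{Introduction}

We take the basics of Conformal Prediction (CP) as known; see \cite{AB} for an introduction and \cite{VovkE,RW} for the version based on e-values. Standard CP compares a new non-conformity score with a \textit{quantile} of the calibration scores. The BB-predictor of Balinsky and Balinsky compares it with their \textit{mean}, and relies on the next Lemma.

\begin{lemma}[\cite{BB}]\label{BB_lemma}
Let $L_1,\ldots,L_{n+1}$ be exchangeable and non-negative, and let
\[
F=\frac{(n+1)L_{n+1}}{L_1+\ldots+L_{n+1}},
\]
with $F=0$ if all the $L_i$ vanish. Then $P\{F\ge1/\alpha\}\le\alpha$ for every $\alpha>0$.
\end{lemma}

The natural levels in CP are $\alpha=(k+1)/(n+1)$ with $k$ an integer. At such a level the error event $\{F\ge1/\alpha\}$ is
\[
\Ev=\{L_{n+1}>0,\ \ L_1+\ldots+L_n\le kL_{n+1}\}.
\]
A random permutation of $k+1$ ones and $n-k$ zeros gives equality in Lemma~\ref{BB_lemma}. However, the usual assumption of Machine Learning is that the data are i.i.d., and independent sampling cannot produce a prescribed number of ones. What, then, is the true form of Markov's inequality when the mean is estimated from independent samples? In other words, how large can $P(\Ev)$ be for i.i.d.\ variables?

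Since $P(\Ev)$ is neither linear nor convex in the common distribution, there is no automatic reduction to a few atoms. Bellec and Fritz \cite{BF} posed the general problem of maximizing the probability of such inequalities, in their strict form. Already for $P\{L_1+L_2+L_3<2L_4\}$ their best distributions have infinitely many scales, and they conjectured that the supremum is $0.400695\ldots$. Zaytsev and Bellec \cite{ZB} proved this conjecture with flag algebras and obtained some further exact values. We know of no exact result in which $n$ and $k$ are both large, as they are in prediction.

On the side of CP, Vovk \cite{VovkR} showed that the i.i.d.\ assumption allows smaller p-values than exchangeability does. For scores \textit{restricted to $\{0,1\}$}, his p-value is the largest probability of $\Ev$, namely
\begin{equation}\label{beta}
\beta(n,k)=\max_{0\le p\le1}\ p\sum_{j=0}^{k}\binom nj p^j(1-p)^{n-j}.
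\end{equation}
Our main result (Theorem~\ref{main_result}) says that, for $k\ge200$ and $n\ge2k+2$, the same number bounds $P(\Ev)$ for \textit{every} distribution on $[0,\infty)$. Theorem~\ref{strict_result} solves the strict problem for large $k$.

\section{Main Result}

\begin{theorem}\label{main_result}
Let $k\ge200$ and $n\ge2k+2$ be integers, and let $\alpha=(k+1)/(n+1)$. If $L_1,\ldots,L_{n+1}$ are i.i.d.\ and non-negative, then
\[
P\{F\ge1/\alpha\}\le\beta(n,k).
\]
Equality holds if and only if $L_1$ is a positive multiple of a Bernoulli variable whose parameter is the maximizer in (\ref{beta}).
\end{theorem}

No moments are assumed. The plan is to isolate an upper part of the distribution. The number of calibration scores in this part is binomial, and the number that a test score can tolerate is a renewal count. A tangent line to the binomial distribution function reduces the problem to the \textit{mean} of that count. We then show that the remaining, lower values take more probability away from $\Ev$ than they contribute.

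The first lemma is a quantitative form of the classical renewal bound for distributions that are ``new better than used in expectation'' \cite{BP}.

\begin{lemma}\label{renewal}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ with values in $[0.6,1.4]$ and mean $1$. Let $S_j=Y_1+\ldots+Y_j$, $y>0$, $M=M(y)=\max\{j\ge0:S_j\le y\}$ and $d=y-S_M$. Then
\[
y-1\le\E M\le y-\E d/3 .
\]
The same holds for $M=\max\{j\ge0:S_j<y\}$.
\end{lemma}

\begin{proof}
Wald's identity gives $\E M+1=\E S_{M+1}\ge y$, and therefore also $y-\E M=\E(1+d-Y_{M+1})$. If $d\ge0.6$, then $1+d-Y_{M+1}\ge d-0.4\ge d/3$. Since every step is at least $0.6$, the event $\{M=j,\ d<0.6\}$ depends only on $S_j$, so it is independent of $Y_{j+1}$. Hence $\{d<0.6\}$ contributes exactly $\E[d;\,d<0.6]$.
\end{proof}

From now on $N=n+1$, $\kappa=k+1$ and $q=1-p$. We write
\[
\phi_j=\binom njp^jq^{n-j},\qquad \Phi_j=\sum_{i\le j}\phi_i,\qquad s=\phi_{k+1},\qquad \ell(y)=\Phi_k+s(y-k).
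\]
Let $K=k+\lceil\frac34\sqrt\kappa\,\rceil$, so that $K\le1.053\kappa$. Put $\Psi_j=\Phi_j$ for $j<K$ and $\Psi_j=1$ for $j\ge K$.

As $\kappa\le n/2$, the standard bounds on binomial coefficients \cite[Ch.~10, Lemma~7]{MS} give
\begin{equation}\label{stirling}
\sqrt{\kappa/8}\;e^{-I}\le\kappa s\le\sqrt{\kappa/\pi}\;e^{-I},\qquad
I=\kappa\ln\frac{\kappa}{np}+(n-\kappa)\ln\frac{n-\kappa}{nq}.
\end{equation}
On $0\le p\le\kappa/n$ the function $\kappa s$ increases from $0$ to more than $5$. Let $p_0<p_1$ be the points of this interval at which it equals $1/4$ and $3/2$.

\begin{lemma}\label{binomial}
Let $k\ge200$, $n\ge2k+2$ and $p_0\le p\le p_1$.
\begin{enumerate}
\item[(a)] $np_0\ge0.82\kappa$ and $np_1\ge0.87\kappa$.
\item[(b)] $\frac{4}{3\sqrt\kappa}\le1-s/\phi_k\le\frac12$ and $1-\Phi_k\le\frac34s\sqrt\kappa\le0.08$. In particular $\ell(K)\ge1$.
\item[(c)] Let $T$ be the sum of an independent $\mathrm{Bin}(n,p)$ number of i.i.d.\ variables with values in $[0,1.4]$ and mean $1$. Then $\E e^{-0.3T}\le e^{-0.2\kappa}$, so $P\{T\le y\}\le e^{0.3y-0.2\kappa}$.
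\item[(d)] $\Psi_j\le\ell(j)-(\phi_k-s)\one\{j<k\}$ for every integer $j\ge\lfloor0.4k\rfloor$.
\item[(e)] The maximizer $p^*$ in (\ref{beta}) is unique, and $p_0+\frac1{2N}\le\beta(n,k)\le p^*<p_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x=np/\kappa$. For $0<p\le\kappa/n\le1/2$,
\[
\kappa(x-1-\ln x)\le I=\int_p^{\kappa/n}\frac{\kappa-nt}{t(1-t)}\,dt\le\frac{(\kappa-np)^2}{2npq}.
\]

(a) By (\ref{stirling}), $\kappa s\le\sqrt{\kappa/\pi}\,e^{-0.018\kappa}<1/4$ at $x=0.82$, and $\kappa s\le\sqrt{\kappa/\pi}\,e^{-0.009\kappa}<3/2$ at $x=0.87$. Both expressions decrease for $\kappa\ge201$, so only $\kappa=201$ has to be checked.

(b) The quantity $1-s/\phi_k=(\kappa-Np)/(\kappa q)$ decreases in $p$, and it is at most $0.36$ by (a). At $p_1$, (\ref{stirling}) gives $I\ge1.2$, hence
\begin{equation}\label{gap}
\kappa-np_1\ge\sqrt{2.4\cdot0.87\,\kappa(1-p_1)}\ge1.44\sqrt{\kappa(1-p_1)}\ge14 .
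\end{equation}
Thus $1-s/\phi_k\ge1.44/\sqrt\kappa-1/\kappa\ge4/(3\sqrt\kappa)$. The ratios $\phi_{j+1}/\phi_j$ decrease in $j$, so $1-\Phi_k\le s/(1-s/\phi_k)$, which gives the rest.

(c) By concavity, $1-e^{-0.3y}\ge0.244y$ on $[0,1.4]$. So $\E e^{-0.3T}\le(1-0.244p)^n\le e^{-0.2\kappa}$.

(d) For $j\ge k$, use $\phi_i\le s$ for $i>k$, and $\ell(K)\ge1$. Let $j_0=\lfloor0.4k\rfloor$. The sequence $\ell(j)-\Phi_j$ has increments $s-\phi_j$. By unimodality it first rises and then falls on $j_0\le j\le k-1$, so its minimum there is at an endpoint. At $k-1$ it equals $\phi_k-s\le s\le0.0075$. By (c) with constant summands, $\Phi_{j_0}<0.001$. Hence at $j_0$ it is at least $0.92-0.9-s-0.001>0.0075$.

(e) The derivative of $1-\Phi_k$ in $p$ is $f=\kappa s/p$, and that of $p\Phi_k$ is $\Phi_k-\kappa s$. The latter changes sign once, because $\Phi_k/s$ is strictly decreasing, and it is negative at $p_1$. So $p^*$ is unique and $\beta(n,k)\le p^*<p_1$.

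The function $f$ is log-concave. Its logarithmic derivative at $p_0$ is
\[
\gamma=\frac{\kappa-np_0-(1-p_0)}{p_0(1-p_0)},
\]
and $13\le\gamma p_0\le np_0/2$ by (\ref{gap}) and (a). Integrating $f(t)\le f(p_0)e^{\gamma(t-p_0)}$, we find that at $p=p_0+1/\gamma$
\[
p(1-\Phi_k)\le\frac{p}{p_0}\cdot\frac e{4\gamma}\le\frac3{4\gamma}.
\]
Thus $\beta(n,k)\ge p_0+1/(4\gamma)\ge p_0+1/(2N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_result}]
Call an index $i\le N$ a \textit{winner} if $L_i>0$ and $\kappa L_i\ge L_1+\ldots+L_N$. There are at most $\kappa$ winners, and $\Ev$ says that $N$ is one of them.

\medskip\noindent\textbf{Step 1: splitting the distribution.}
Write $L_i=x(\xi_i)$, where the $\xi_i$ are independent and uniform on $(0,1)$, and $x$ is non-increasing and left-continuous. If $P\{L_1>0\}\le p_0$, then $P(\Ev)\le p_0$. Otherwise let $\bar p=\min(p_1,P\{L_1>0\})$. For $p\in[p_0,\bar p]$ define $m(p)>0$ by
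\[
\frac1p\int_0^p\min\Big(\frac{x(u)}{m(p)},\,1.4\Big)du=1 .
\]
The left side is jointly continuous in $p$ and $m$. As $m$ grows it falls from $1.4$ to $0$, strictly once it is below $1.4$. So $m(p)$ is well defined and continuous.

Call $p$ \textit{good} if $x(p)\ge0.6\,m(p)$. The good points form a closed set. Fix $p$ to be the largest good point, or $p_0$ if there is none, and rescale so that $m(p)=1$.

Call an index $i$ \textit{high} if $\xi_i\le p$, and \textit{low} otherwise. Let $Y$ have the law of $\min(L_i,1.4)$ given that $i$ is high, and let $Z$ have the law of $L_i$ given that $i$ is low. By construction, almost surely:
\begin{itemize}
\item $\E Y=1$, and no value of $Z$ exceeds a value of $Y$; in particular $Z\le1$;
\item if $p$ is good, then $Y\ge0.6$;
\item if $p<p_1$, then $Z\le0.6$.
\end{itemize}
For the last claim, either $p=P\{L_1>0\}$ and $Z=0$, or $x(u)<0.6\,m(u)$ just to the right of $p$.

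Let $J$ be the number of high indices $i\le n$, and let $T$ be the sum of $\min(L_i,1.4)$ over them. Suppose $p<p_1$. If there are $h\ge1$ low winners and the smallest has value $b$, then $\kappa b\ge hb+T$, so $h\le\kappa-T/0.6$. Using symmetry, the inequality $t_+\le e^{0.18t}/(0.18e)$ and Lemma~\ref{binomial}(c), we get
\begin{equation}\label{fewlow}
P\{\Ev,\ N\text{ low}\}\le2.05\,e^{-0.02\kappa}/N\le0.04/N\qquad(p<p_1).
\end{equation}
So if $P\{L_1>0\}\le p_0$, or if there is no good point, Lemma~\ref{binomial}(e) gives
\begin{equation}\label{degenerate}
P(\Ev)\le p_0+0.04/N\le\beta(n,k)-0.4/N .
\end{equation}
From now on $p$ is good.

\medskip\noindent\textbf{Step 2: a high test score.}
Let $Y_0,Y_1,\ldots$ and $Z_1,Z_2,\ldots$ be copies of $Y$ and $Z$, independent of each other and of $J$. We use the notation of Lemma~\ref{renewal}. For $y\ge0.4k$,
\begin{equation}\label{line}
P\{T\le y\}=\E\Phi_{M(y)}\le\E\Psi_{M(y)}\le\ell(y)-(\phi_k-s)P\{S_k>y\}.
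\end{equation}
Indeed, if $y\ge0.56k$, then $M(y)\ge\lfloor0.4k\rfloor$, and Lemmas~\ref{binomial}(d) and~\ref{renewal} apply. If $0.4k\le y<0.56k$, then $M(y)<k$, so $\E\Psi_{M(y)}=P\{T\le y\}\le0.002$ by Lemma~\ref{binomial}(c), while the right side is at least $0.02-0.0075$. Note also that for $y\ge1.2k$ the right side is at least $\ell(y-1)\ge\ell(K)\ge1$.

After truncation at $1.4$, the sum $L_1+\ldots+L_n$ has the law of $R_J$, where
\[
R_j=S_j+Z_{j+1}+\ldots+Z_n
\]
is non-decreasing in $j$. Put
\[
\Sigma=Z_{K+1}+\ldots+Z_n,\qquad z=\min(\Sigma,0.2k).
\]
Let $N$ be high, with truncated value $Y_0$, and let $M=M(kY_0-z)$. If $Y_0<1.4$ and $M<K$, then $R_{M+1}\ge S_{M+1}+z>kY_0$, so $\Ev$ forces $J\le M$. Therefore, given all the $Y_i$ and $Z_i$, the probability of $\Ev$ is at most
\begin{equation}\label{chi}
\chi=\Psi_M\ \text{ if }Y_0<1.4,\qquad \chi=1\ \text{ if }Y_0=1.4 .
\end{equation}
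We always have $kY_0-z\ge0.4k$, and $kY_0-z\ge1.2k$ when $Y_0=1.4$. Since $\ell$ is affine and $\E Y_0=1$, (\ref{line}) and the remark after it yield
\begin{equation}\label{high}
\E(\chi\mid z)\le\Phi_k-sz-(\phi_k-s)P\{S_k+z>kY_0\mid z\}.
\end{equation}

\medskip\noindent\textbf{Step 3: a low test score.}
Let $\Sigma'$ be the sum of those terms of $\Sigma$ that exceed $1/3$. We claim that, for $0\le\delta<1/3$,
\begin{align}
P\{\Ev,\ N\text{ low},\ \delta<L_N\le1/3\}&\le\kappa^{-2}\,ps\,P\{\Sigma>\delta\},\label{small}\\
P\{\Ev,\ N\text{ low},\ L_N>1/3\}&\le0.98\,ps\,\E\min(\Sigma',0.2k).\label{large}
\end{align}
We will use $nps\ge0.82/4>0.2$ and $n-K\ge0.47N$.

Let $\zeta=P\{Z>\delta\}$. A winner of value at most $1/3$ forces $T\le\kappa/3$. Now $T$ is independent of $\xi_N$, and there are at most $\kappa$ winners. So the left side of (\ref{small}) is at most
\[
\min(\zeta,\kappa/N)\,P\{T\le\kappa/3\}\le5\kappa e^{-0.1\kappa}\,ps\min(1,N\zeta).
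\]
On the other hand, $P\{\Sigma>\delta\}\ge1-e^{-0.47N\zeta}\ge\frac13\min(1,N\zeta)$. As $15\kappa^3e^{-0.1\kappa}\le1$, this proves (\ref{small}).

For (\ref{large}), let $\nu=\E[Z;\,Z>1/3]$ and $\mu=\E\Sigma'=(n-K)\nu$. The variance of $\Sigma'$ is at most $\mu$. If $\mu\le0.15k$, the inequality $(t-c)_+\le t^2/(4c)$ with $t=\Sigma'-\mu$ and $c=0.2k-\mu\ge10$ gives $\E(\Sigma'-0.2k)_+\le\mu/40$. If $\mu$ is larger, apply this to $(0.15k/\mu)\Sigma'$. In both cases the right side of (\ref{large}) is at least
\begin{equation}\label{budget}
0.955\,ps\min\big((n-K)\nu,\ 0.15k\big).
\end{equation}
Given that $N$ is low and $L_N=b$, the probability of $\Ev$ is at most $P\{T\le kb\}$. For $1/3<b\le0.6$ this is at most $e^{-0.02\kappa}\le0.06b$.

Suppose $p<p_1$. By this bound and (\ref{fewlow}), the left side of (\ref{large}) is at most $\min(0.06\nu,\,0.04/N)$. This is at most (\ref{budget}), because $0.955\cdot0.2\cdot0.47>0.06$ and $0.955\cdot0.2\cdot0.15k>0.04$.

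Suppose $p=p_1$. For $0.6<b\le1$, (\ref{line}) gives $P\{T\le kb\}\le1-ks(1-b)\le b$. So the left side of (\ref{large}) is at most $q\nu$. Moreover, if a low index wins then every high index wins, so there are at most $(\kappa-J)_+$ low winners. By Lemma~\ref{binomial}(a,b),
\[
\E(\kappa-J)_+=\kappa-np+\E(J-\kappa)_+\le0.13\kappa+\frac{s}{(1-s/\phi_k)^2}\le0.13\kappa+1\le0.14k .
\]
Thus the left side of (\ref{large}) is at most $\min(q\nu,\,0.14k/N)$. In this case $nps\ge1.305$ and
\[
\frac{n-K}{nq}\ge\frac{n-1.053\kappa}{n-0.87\kappa}\ge0.83,
\]
so (\ref{budget}) is at least $\min(1.03\,q\nu,\,0.18k/N)$. This proves (\ref{large}).

\medskip\noindent\textbf{Step 4: adding up.}
Let $\rho=P\{S_k+z>kY_0\}$. The variable $Y_0$ is a smallest one among $Y_0,\ldots,Y_k$ with probability at least $1/\kappa$, so $\rho\ge P\{\Sigma>0\}/\kappa$. Take the expectation of (\ref{high}), multiply by $p$, and add (\ref{large}) and (\ref{small}) with $\delta=0$. Since $\phi_k-s\ge s/\sqrt\kappa$, we obtain
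\[
P(\Ev)\le p\Phi_k-ps\rho\,(\kappa^{-1/2}-\kappa^{-1})\le\beta(n,k).
\]
Equality requires $p=p^*$ and $\rho=0$. The latter forces $Z=0$ and $Y$ to be constant, so $L_1$ is Bernoulli. Conversely, a Bernoulli variable has $P(\Ev)=p\Phi_k$.
\end{proof}

Let $e_n(\alpha)$ be the supremum of $P\{F\ge1/\alpha\}$ over all i.i.d.\ non-negative scores. Theorem~\ref{main_result} also controls it between the natural levels.

\begin{corollary}\label{all_levels}
If $k=\lfloor\alpha(n+1)\rfloor-1\ge200$ and $n\ge2k+4$, then
\[
\beta(n,k)\le e_n(\alpha)\le\beta(n,k+1)\le\beta(n,k)+2/n .
\]
As $n\to\infty$, uniformly for $\alpha$ in compact subsets of $(0,1/2)$,
\[
e_n(\alpha)=\alpha-(1+o(1))\sqrt{\frac{\alpha(1-\alpha)\ln n}{n}} .
\]
\end{corollary}

\begin{proof}
The first two inequalities hold because $e_n$ is non-decreasing. At the maximizer $p$ for $k+1$ we have $p\le(k+2)/n$ and $(k+2)\phi_{k+2}=\Phi_{k+1}\le1$. Lemma~\ref{binomial}(b,e) gives $\phi_{k+1}\le2\phi_{k+2}$ there. So $\beta(n,k+1)-\beta(n,k)\le p\phi_{k+1}\le2/n$.

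Next, $p_0<\beta(n,k)<p_1$. At both $p_0$ and $p_1$, (\ref{stirling}) gives $I=\frac12\ln n+O(1)$. Hence $p-\kappa/n\to0$ and $I\sim n(\kappa/n-p)^2/(2\alpha(1-\alpha))$. Solving for $p$ finishes the proof.
\end{proof}

We now turn to the strict event $\Ev'=\{L_1+\ldots+L_n<kL_{n+1}\}$, which is the form studied in \cite{BF,ZB}. Ties no longer count, and the extremal structure changes.

\begin{theorem}\label{strict_result}
There is an absolute constant $k_0$ such that, for all integers $k\ge k_0$ and $n\ge2k+2$, the supremum of $P(\Ev')$ over i.i.d.\ non-negative random variables equals
\[
\beta'(n,k)=\sup_{0<p\le1}\frac{p\,\big(\Phi_k-\phi_k/(k+1)\big)}{1-(1-p)^{n+1}} .
\]
\end{theorem}

For $n=3$ and $k=2$ this expression is $\max_q\,q(2-q)/(1+q+q^2+q^3)=0.400695\ldots$, the constant of \cite{BF,ZB}.

The smallest of $k+1$ numbers never exceeds their mean, and this costs the term $\phi_k/\kappa$. The next Lemma shows that no part of this cost can be recovered by spreading the values out.

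\begin{lemma}\label{ties}
Let $k$ be sufficiently large, $n\ge2k+2$, $p_0\le p\le p_1$ and $0\le z\le1/3$. Let $Y_0,Y_1,\ldots$ be i.i.d.\ as in Lemma~\ref{renewal}. Put $M=\max\{j:S_j<kY_0-z\}$ and define $\chi$ by (\ref{chi}). Then
\[
\E\chi\le\Phi_k-\frac{\phi_k}{\kappa}-\frac{\phi_k}{80\kappa}\,\one\Big\{z\ge\frac1{2k}\Big\}.
\]
\end{lemma}

\begin{proof}
All estimates are for $k\to\infty$, uniformly in the other data. We may assume $\E\chi>\Phi_k-2\phi_k/\kappa$.

\medskip\noindent\textbf{Step 1: the values are concentrated.}
The proof of Lemma~\ref{binomial}(a) shows that $np/\kappa\to1$, so $\phi_k/s\to1$. Also $\Phi_k\to1$. The endpoint argument of Lemma~\ref{binomial}(d) therefore works with slope $\phi_k$ as well:
\begin{equation}\label{steep}
\Phi_j\le\Phi_k-\phi_k(k-j)\qquad(0.4k\le j\le k).
\end{equation}
We always have $M\ge0.4k$, so $\chi\le\ell(M)-(\phi_k-s)(k-M)_+$ when $Y_0<1.4$. Given $Y_0=1.4$, the same inequality holds in expectation, because then $M\ge k-1$ and the mean of $M$ is at least $1.4k-2$. With $d=kY_0-z-S_M$, Lemma~\ref{renewal} gives
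\[
\E\chi\le\Phi_k-s(z+\E d/3)-(\phi_k-s)\E(k-M)_+ .
\]
Our assumption and Lemma~\ref{binomial}(b) now imply
\[
z=O(1/k),\qquad\E d=O(1/k),\qquad\E(k-M)_+=o(1).
\]
Let $D=kY_0-z-S_k$, so that $M<k$ exactly when $D\le0$. We have $\E D\le0$ and $(-D)_+\le1.4(k-M)_+$. So $\E|D|=o(1)$, and Jensen's inequality gives $k\,\E|Y_0-1|=o(1)$.

Let $m$ be a median of $Y_0$, let $W_i=k(Y_i-m)$, and let $\overline W=(W_1+\ldots+W_k)/k$. Then
\[
\E|W_0|=o(1),\qquad m\to1,\qquad D=W_0-\overline W-z .
\]
With probability tending to $1$ we have $0<D<0.6$, and then $d=D$. By Markov's inequality and conditioning on $W_0$, the sum $W_1+\ldots+W_k$ lies in some fixed interval of length $O(1)$ with probability at least $1/2$.

Write $Q(X,l)$ for the largest probability that $X$ lies in a closed interval of length $l$. The Kolmogorov--Rogozin inequality \cite{Rog} states that, for $0<l\le l'$ and an absolute constant $C$,
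\[
Q(W_1+\ldots+W_k,\,l')\le\frac{C\,l'}{l\sqrt{k\,(1-Q(W_0,l))}} .
\]
Hence some interval of length $0.1$ contains $W_0$ with probability $1-O(1/k)$. It must contain the median $0$, so $P\{|W_0|>0.1\}=O(1/k)$.

Fix $0<\eta\le0.05$. If $-0.1\le W_0<-\eta$ and $|\overline W+z|\le\eta$, then $-0.2\le D<0$ and $d=D+Y_k\ge0.4$. The second condition is independent of $W_0$ and has probability tending to $1$. So $P\{-0.1\le W_0<-\eta\}=O(1/k)$, with a constant that does not depend on $\eta$ once $k$ is large.

Call a group of $k$ or $k-1$ of the $W_i$ \textit{calm} if all of them lie in $[-\eta,0.1]$, at least $k/3$ of them are $\le0$, and their absolute values sum to at most $\eta k/2$. The last two conditions fail with probability $o(1)$. Thus, for large $k$, a given group is calm with probability at least $c$, where $c>0$ does not depend on $\eta$. We now choose $\eta=\min(0.05,\,c/96)$.

\medskip\noindent\textbf{Step 2: the cost of outlying values.}
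Let $\Lambda$ be the number of $i\in\{0,\ldots,k\}$ with $\kappa Y_i\le Y_0+\ldots+Y_k+z$. It counts every $i$ for which $W_i$ is at most the mean of $W_0,\ldots,W_k$. So $\Lambda\ge1$, and $P\{M<k\}=\E\Lambda/\kappa$ by symmetry. Put
\[
\Delta=\E(k-M)_+-\frac1\kappa=\frac{\E(\Lambda-1)}{\kappa}+\E(k-1-M)_+\ge0 .
\]
With $\omega=P\{-10\le W_0<-\eta\}$ and $a=\E[|W_0|;\,W_0<-10]$, we claim that
\begin{equation}\label{three}
\Delta\ge\frac c2\,\E\Big[\min\Big(\frac k3,\frac{W_0}\eta\Big);\,W_0>0.1\Big],\qquad
\Delta\ge\frac{ck\omega^2}{2},\qquad\Delta\ge\frac a4 .
\end{equation}
For the first bound, suppose that $W_i=w>0.1$ and the others are calm. If the mean is non-negative, then $\Lambda\ge k/3$. If it is negative, the shortfalls below the mean total at least $w$, and each is at most $\eta$; so $\Lambda\ge w/\eta\ge2$. Sum over the $\kappa$ disjoint choices of $i$.

For the second bound, suppose that two values lie in $[-10,-\eta)$ and the others are calm. The mean is then at least $-\eta$, so $\Lambda\ge2$. Sum over the $\binom\kappa2$ disjoint choices of the pair.

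For the third bound, suppose that $W_0<-10$ and $|\overline W+z|\le1$. Then $k-M\ge(|W_0|-1)/1.4\ge1+|W_0|/2$. The condition on $\overline W$ is independent of $W_0$ and has probability at least $1/2$.

\medskip\noindent\textbf{Step 3: the gain from outlying values.}
By (\ref{steep}) and Lemma~\ref{binomial}(b,d),
\[
\chi\le\Phi_k-\phi_k(k-M)_++\phi_kg,
\]
where $g=\min((M-k)_+,\sqrt k)$ if $Y_0<1.4$, and $g=\sqrt k$ if $Y_0=1.4$.

Let $v_i=|W_i|\one\{W_i<-\eta\}/k$ and $V=v_1+\ldots+v_k$. Then $v_i\le m-0.6\le0.41$ and $D\le W_0+0.05+V$. If $M>k$, then $D>0.6$ and $M-k\le2D$. If $Y_0=1.4$, then $W_0\ge\sqrt k$. Considering $V<0.45$ and $V\ge0.45$ separately, we get
\[
g\le\min(12W_0,\sqrt k)\,\one\{W_0>0.1\}+3V\,\one\{V\ge0.45\}.
\]
By (\ref{three}) and the choice of $\eta$, the first term has mean at most $\Delta/4$. When $V\ge0.45$, we have $\sum_{i\ne j}v_iv_j\ge V(V-0.41)\ge0.04V$. So the second term has mean at most
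\[
75(\E V)^2\le150\,(100\,\omega^2+a^2)\le\Delta/4,
\]
where we used (\ref{three}) and $a=o(1)$. Therefore $\E\chi\le\Phi_k-\phi_k(1/\kappa+\Delta/2)$.

\medskip\noindent\textbf{Step 4: a positive shift.}
It remains to prove that $P\{\Lambda\ge2\}\ge1/40$ when $z\ge1/(2k)$. If $\Lambda=1$, the three smallest values $y\le y'\le y''$ among $Y_0,\ldots,Y_k$ satisfy
\begin{equation}\label{gaps}
y'-y>z+(\kappa-2)(y''-y').
\end{equation}
Generate the sample by drawing $2\kappa$ independent values, sorted as $y_1\le y_2\le\ldots$, and keeping a uniformly random half. One of the triples $(y_i,y_{i+1},y_{i+2})$, $i=1,2,3$, violates (\ref{gaps}), for otherwise $y_2-y_1>(\kappa-2)^2z>0.8$. This triple gives the three smallest values kept with probability at least $1/32-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strict_result}]
Let $\Pi$ denote the supremum of $P(\Ev')$.

For the lower bound, which holds for all $k\ge1$, we adapt the construction of \cite{BF}. Let $L=\varepsilon^G(1-\kappa^{-2H})$, where $P\{G=j\}=pq^j$ for $j\ge0$, and $H$ is independent of $G$ and uniform on $\{1,\ldots,r\}$. Among $N$ copies, exactly $j\ge1$ share the least value of $G$ with probability $\binom Njp^jq^{N-j}/(1-q^N)$. Take $\varepsilon$ small enough, given $r$. If $j\le k$, all these $j$ copies satisfy $\kappa L_i>L_1+\ldots+L_N$. If $j=\kappa$ and their values of $H$ are distinct, all but the smallest do. Letting $r\to\infty$ gives
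\[
\Pi\ge\frac1{N(1-q^N)}\sum_{j=1}^{\kappa}\min(j,k)\binom Njp^jq^{N-j}=\frac{p(\Phi_k-\phi_k/\kappa)}{1-q^N}.
\]
So $\Pi\ge\beta'(n,k)$.

For the upper bound, split an arbitrary distribution as in the proof of Theorem~\ref{main_result}. For every $p$ we have $p\phi_k/\kappa=\binom N\kappa p^\kappa q^{N-\kappa}/N\le1/(N\sqrt{\pi\kappa})$, by (\ref{stirling}) with $N$ in place of $n$. So in the cases covered by (\ref{degenerate}) we already have $P(\Ev')\le\beta'(n,k)$. Assume therefore that $p$ is good.

Let $N$ be high. For $z\le1/3$, the argument leading to (\ref{chi}) applies to $\Ev'$ with the strict count $M$, and we use Lemma~\ref{ties}. For $z>1/3$ we use $\Ev'\subset\Ev$ and the bound $\Phi_k-sz$ from (\ref{high}). Since $z\one\{z>1/3\}\ge\min(\Sigma',0.2k)$, for large $k$ these give
\[
P\{\Ev'\mid N\text{ high}\}\le\Phi_k-\frac{\phi_k}\kappa-\frac s{80\kappa}P\Big\{\Sigma>\frac1{2k}\Big\}-0.98\,s\,\E\min(\Sigma',0.2k).
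\]
After multiplication by $p$, the last two terms absorb (\ref{small}) with $\delta=1/(2k)$ and (\ref{large}).

Finally, if $L_N\le1/(2k)$, then $\Ev'$ forces all $N$ indices to be low. Given that they are, the scores are again i.i.d. So this case contributes at most $q^N\Pi$. Altogether, as $q^N\le1/2$,
\[
P(\Ev')\le p\Big(\Phi_k-\frac{\phi_k}\kappa\Big)+q^N\Pi\le(1-q^N)\beta'(n,k)+q^N\Pi\le\frac{\beta'(n,k)+\Pi}2 .
\]
Taking the supremum over distributions gives $\Pi\le\beta'(n,k)$.
\end{proof}

Some restriction on $k$ in Theorem~\ref{main_result} is necessary. For $k=2$, the limit of $n\beta(n,2)$ is at most $1.38$ \cite{VovkR}, while the construction above with $p=1.6/n$ gives $nP(\Ev')>1.39$ for large $n$.

\section{Applications and Results}

We return to Inductive Conformal Prediction. A model has been trained on separate data, and its non-negative loss function serves as the non-conformity measure. If the calibration examples and the test example are i.i.d., then so are their losses $L_1,\ldots,L_{n+1}$, given the model.

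\subsection{Inductive prediction with e-test statistics}

\begin{definition}
Given $0<\epsilon<1/2$, let $k_\epsilon$ be the largest integer $k\le n/2-1$ with $\beta(n,k)\le\epsilon$, and suppose that $k_\epsilon\ge200$. The \textbf{calibrated BB-predictor} excludes a label when its loss is positive and at least $(L_1+\ldots+L_n)/k_\epsilon$.
\end{definition}

By Theorem~\ref{main_result}, this predictor excludes the true label with probability at most $\epsilon$. It needs only the size and the mean loss of the calibration set. For fixed $\epsilon$ and large $n$, the guarantee would fail with $k_\epsilon+1$ in place of $k_\epsilon$, and Corollary~\ref{all_levels} gives
\[
k_\epsilon=\epsilon n+(1+o(1))\sqrt{\epsilon(1-\epsilon)\,n\ln n}.
\]
Lemma~\ref{BB_lemma} allows only the divisor $\epsilon(n+1)-1$.

The MNIST experiment of \cite{BB} uses $n=5000$ and $\alpha=0.05$, which is within the range of Corollary~\ref{all_levels}. The worst-case i.i.d.\ error of that predictor lies between $\beta(5000,249)$ and $\beta(5000,250)$, both approximately $0.043$.

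\subsection{Comparison with p-value statistics}

On $\Ev$, at most $k$ calibration losses reach $L_{n+1}$, so the conformal p-value is at most $(k+1)/(n+1)$. This is the well-known reason why the region given by Lemma~\ref{BB_lemma} always contains the rank-based region of the same level.

After calibration the containment fails. Let the loss equal an unknown $b>0$ with probability $\epsilon$, and $0$ otherwise. Let $J$ be the number of positive calibration losses, and consider a label with loss $b$. The rank-based predictor excludes it when $J+1\le\epsilon(n+1)$, which has probability tending to $1/2$. The calibrated BB-predictor excludes it when $J\le k_\epsilon$, which has probability tending to $1$.

For scores known in advance to be binary, this advantage is due to Vovk \cite{VovkR}. Theorem~\ref{main_result} shows that his rule stays valid for arbitrary non-negative losses, with the count $J$ replaced by the ratio $(L_1+\ldots+L_n)/L_{n+1}$. For widely spread losses, a rule based on the mean can still be much more conservative than one based on ranks.

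\section{Conclusion}

We have found the exact form of Markov's inequality with an empirical mean for i.i.d.\ data, at every level $\alpha<1/2$ for which $\alpha(n+1)$ is an integer greater than $200$. The worst case is a 0--1 loss, and independence lowers the bound $\alpha$ by about $\sqrt{\alpha(1-\alpha)\ln n/n}$. For the strict inequality, the multi-scale construction of Bellec and Fritz, suitably extended, is optimal for all large $k$ and all $n\ge2k+2$.

We have not optimized the constant $200$ or computed $k_0$. We do not know whether Theorem~\ref{main_result} holds for all $n>k\ge3$, or Theorem~\ref{strict_result} for all $n>k\ge2$.

\end{document}
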